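\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\q}{\mathbf{q}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Coverage Control with Spare Agents in Multi-agent Systems: A Global Average-Cost Guarantee and the Limits of Distance-Based Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
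\maketitle

\begin{abstract}
Coverage controllers can settle far from the optimum when the information lies in separated areas. This paper asks whether a feedback law with spare agents can avoid this in every environment. For labelled single-integrator agents that know all positions, we construct a continuous, memoryless law that is linear in the density function. In a cube of fixed dimension $N$, it uses $O((k/\varepsilon)\log^{2N-2}(2k/\varepsilon))$ agents. For every bounded density and every initial configuration, its long-run average cost is at most $1+\varepsilon$ times the global optimum for $k$ agents, and every equilibrium obeys the same bound. Corresponding guarantees hold for time-varying densities, and for unknown densities given convergent estimates or observed events. We also prove that two standard designs admit no such guarantee, however many agents they use. Every continuous monotone cost of the point-to-agent distances, under a mild condition on its zero set, has local minima arbitrarily worse than three well-placed agents. The ranking-based law can remain arbitrarily worse than two well-placed agents under every annealing schedule.
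\end{abstract}

\section{Introduction}
Many tasks of multi-agent systems require a team to spread over a region so that the important places are close to some agent. In coverage control, importance is described by a \textit{density function}, and the \textit{cost function} is the weighted mean squared distance to the nearest agent \cite{cortes}. The density may be known in advance, or it may have to be inferred during the mission. The cost is that of $k$-means clustering, and its local minima can be arbitrarily poor \cite{kanungo,qian}. They are especially troublesome when informative areas are separated by areas without information.

Existing methods fall into two main groups: feedback laws and combinatorial algorithms. In the first group, the input of an agent is an integral against the density. In \cite{cortes}, each agent moves toward the centroid of its Voronoi cell. In \cite{schwager09}, this law is combined with an adaptive estimate of the density, and in \cite{leny} deployment is driven by random events. The works \cite{lee,keene} track centroidal configurations of time-varying densities. In \cite{schwager11}, several coverage costs are expressed through a function that mixes the distances from a point to all agents, and their nonconvexity is analyzed. Deterministic annealing \cite{rose,kwok} softens the Voronoi cells and then sharpens them gradually. In \cite{faghihi}, Faghihi et al.\ let every point attract every agent, with a weight that decays with the agent's distance rank, so that agents can leave zero information areas. Their cost is also the energy of the neural gas algorithm \cite{martinetz}, and their simulations show large gains over the Voronoi-based law. The convergence results in this group concern stationary configurations and give no bound relative to the global optimum.

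The second group offers global guarantees. In \cite{kanungo}, swapping centers yields a constant-factor approximation. In \cite{sadeghi}, a distributed local search achieves a constant factor for subadditive sensing functions. The online algorithms of \cite{fotakis,cohenaddad} handle changing demand by storing a fractional solution or a summary of the past. These methods relocate agents by discrete decisions.

It is therefore natural to ask whether the aim of \cite{faghihi} can be reached in general. Can a law of the first group serve every environment nearly optimally, from every starting point? Spare agents might be expected to help, as spare components help gradient methods on well-separated Gaussian mixtures \cite{zhou}.

In this paper, we answer this question for teams with spare agents.
\begin{itemize}
\item In fixed dimension, a continuous memoryless law with nearly $k/\varepsilon$ labelled agents has long-run average cost within a factor $1+\varepsilon$ of the best $k$ agents. This holds for every bounded density and every initial configuration (Theorem~\ref{th:known}). It extends to unknown densities when convergent estimates or events are available (Theorem~\ref{th:unknown}). We know of no earlier guarantee of this kind for a memoryless law that is linear in the density.
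\item Redesigning the cost as a function of the distances does not achieve this. For every team size and every mixing function in the sense of Definition~\ref{def:mix}, there are local minima arbitrarily worse than the best three agents (Theorem~\ref{th:cost}).
\item Annealing bounded weights does not achieve it either, as long as the nearest agent keeps a weight bounded away from zero. This covers the law of \cite{faghihi} with any schedule (Theorem~\ref{th:anneal}).
\end{itemize}

The construction uses several known ideas. Its elementary move, in which two markers close in on a point, is the double coverage move for the server problem on a line \cite{chrobak}. Balancing neighboring gaps also appears in line coverage \cite{leonard}. The Lyapunov function starts from the quantile loss \cite{koenker}. The agents are arranged as a range tree \cite{bentley}, a structure also used to build nets for boxes \cite{aronov}. The main new step is to couple the levels of a moving range tree so that one bounded Lyapunov function works at all length scales.

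The remainder of the paper proceeds as follows. Section~\ref{s2} fixes the notation and Section~\ref{s3} states the problem. Section~\ref{s4} constructs and analyzes the law for known and unknown environments. Section~\ref{s5} proves the two impossibility theorems and discusses limitations. Section~\ref{s6} concludes.

\section{Notations and Preliminaries}\label{s2}
Vectors are written in bold. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. We write $s_+=\max\{s,0\}$, and $\ind[\cdot]$ is the indicator of a statement. The distance from $\q$ to the nearest point of a finite collection $\PP$ is $d(\q,\PP)$.

The generalized directional derivative of a locally Lipschitz function $f$ is
\[
f^\circ(z;v)=\limsup_{z'\to z,\ h\downarrow0}\frac{f(z'+hv)-f(z')}{h}.
\]
We use the following facts \cite[Ch.~2]{clarke}.
\begin{itemize}
\item[(D1)] $f^\circ(z;\cdot)$ is finite, positively homogeneous and subadditive. In particular, it satisfies Jensen's inequality.
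\item[(D2)] $(f+g)^\circ\le f^\circ+g^\circ$. If $f,g\ge0$, then $(fg)^\circ\le fg^\circ+gf^\circ$.
\item[(D3)] For convex $f$, $f^\circ$ is the one-sided directional derivative.
\item[(D4)] If $z(\cdot)$ is differentiable at $t$, the upper right derivative of $f(z(\cdot))$ at $t$ is at most $f^\circ(z(t);\dot z(t))$.
\end{itemize}

\section{Problem Formulation}\label{s3}
The environment is $\Q=[0,1]^N$. There are $n$ agents with positions $\PP=(\p_1,\dots,\p_n)$ and dynamics $\dot\p_i=\mathbf u_i$ in $\mathbb R^N$.

\begin{definition}\textbf{(Density function)}
A density is a bounded measurable function $\phi:\Q\to[0,\infty)$ with integral one. It may vanish on large parts of $\Q$, called zero information areas. A time-varying density is a family of densities $\phi_t$ that is jointly measurable and uniformly bounded on bounded time intervals.
\end{definition}

\begin{definition}\textbf{(Coverage cost)}
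The coverage cost and its global optimum for $k$ agents are
\[
H_\phi(\PP)=\int_\Q d(\q,\PP)^2\phi(\q)\,\dd\q,\quad
H^*_k(\phi)=\min_{\CC\in\Q^k}H_\phi(\CC).
\]
\end{definition}
The customary factor $1/2$ is omitted. Note that $H_k^*(\phi)>0$ for every $k$.

The Voronoi-based gradient law and the law of \cite{faghihi} have the form
\begin{equation}\label{eq:weighted}
\mathbf u_i=\kappa\int_\Q h_i\,(\q-\p_i)\,\phi(\q)\,\dd\q .
\end{equation}
In the former, $h_i$ is the indicator of the Voronoi cell. In the latter, $h_i=\exp(-R_i/\lambda(t))$, where the rank $R_i$ counts the agents strictly closer to $\q$ than agent $i$. Both inputs are linear in $\phi$, a property on which adaptive and event-driven implementations rely.

\begin{definition}\textbf{(Memoryless density-linear law)}
A law is memoryless and density-linear if $\mathbf u_i=\int_\Q\mathbf v_i(\q,\PP)\phi(\q)\dd\q$, where $\mathbf v_i$ depends neither on time nor on $\phi$.
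\end{definition}

Given $k\ge1$ and $\varepsilon\in(0,1]$, we seek such a law, with few agents, for which
\begin{equation}\label{eq:goal}
\limsup_{T\to\infty}\frac1T\int_0^TH_\phi(\PP(t))\,\dd t\le(1+\varepsilon)H_k^*(\phi)
\end{equation}
for all densities and all initial configurations in $\Q^n$. Environments with $k$ small separated areas show that $n\ge k$ is necessary.

\section{Proposed Method}\label{s4}
The idea is easiest to see on a line. Each point $\q$ pulls the two agents that bracket it, with strength equal to its own cost $d(\q,\PP)^2$. If a comparison agent serves $\q$ better than the team does, it lies in the bracket, and shrinking the bracket lowers a Lyapunov function. In higher dimensions, we apply this rule to one coordinate after another.

Let $L$ be the least positive integer with $2^L\ge6k(L+3)^{N-1}/\varepsilon$, and set
\begin{gather*}
m=2^L,\qquad \beta=\frac\varepsilon6,\qquad \theta=\frac{\beta}{L\sqrt N},\\
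K=Lm^2,\qquad \Lambda_r=(L+3)^{r-1}\quad(r\ge1).
\end{gather*}
Thus $k\Lambda_N/m\le\beta$. For $i\ge1$, let $w_i$ be twice the largest power of two dividing $i$. Below, $w$ is a power of two with $2\le w\le m$, so that
\begin{equation}\label{eq:sumw}
\sum_{i=1}^{w-1}w_i=w\log_2w\le wL .
\end{equation}

\begin{definition}\textbf{(Formation)}
A formation $\Z$ of dimension $r$ and size $w$ has real \emph{markers} $\x=(x_1,\dots,x_{w-1})$, which need not be ordered. If $r=1$, its points are these markers. If $r\ge2$, it also has, for each $i$, a formation $\Z_i$ of dimension $r-1$ and size $w_i$. Its points are then the pairs $(x_i,\p')$, where $\p'$ is a point of $\Z_i$.
\end{definition}

We identify $\Z$ with the vector of all its markers, at all levels. By \eqref{eq:sumw} and induction, it has at most $wL^{r-1}$ points.

\begin{definition}\textbf{(Search and contraction)}
Put $x_0=-\infty$ and $x_w=+\infty$. The search for $s\in\mathbb R$ starts with $(a,b)=(0,w)$. While $b-a\ge2$, it \emph{visits} $i=(a+b)/2$, and replaces $a$ by $i$ if $x_i\le s$, or $b$ by $i$ otherwise. The contraction $\be_{a,b}$ is the velocity with $\dot x_a=1$, $\dot x_b=-1$ and all other markers at rest. The entries with index $0$ or $w$ are ignored.
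\end{definition}

Every pair met by the search satisfies $x_a\le s<x_b$, and the final pair has the form $(a,a+1)$. When $i$ is visited, the current pair is $(i^-,i^+)=(i-w_i/2,\,i+w_i/2)$. The indices visited before $i$ depend only on $i$, and we call them its ancestors. Define the margin
\[
g_i(y)=\min\Big\{1,\ \min_{j<i}(y-x_j)_+,\ \min_{j>i}(x_j-y)_+\Big\},
\]
where $j$ runs over the ancestors of $i$. Each of $i^-,i^+$ is an ancestor or lies in $\{0,w\}$. Hence
\begin{equation}\label{eq:margin}
g_i(y)>0\quad\Longrightarrow\quad x_{i^-}<y<x_{i^+}.
\end{equation}

\begin{definition}\textbf{(Response to a point)}\label{def:response}
Let $\q=(s,\q')\in[0,1]^r$ and $\delta>0$, and let $(a,a+1)$ be the final pair of the search for $s$. The velocity $\X(\Z,\q,\delta)$ of the formation is defined recursively. If $r=1$, it is $\be_{a,a+1}$. If $r\ge2$, it is given by
\begin{align*}
\dot\x&=\be_{a,a+1}+\sum_{i\text{ visited}}\frac{\Lambda_{r-1}}{w_i}\,\be_{i^-,i^+},\\
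\dot\Z_i&=\frac{K\,\X(\Z_i,\q',\delta)}{\theta\max\{g_i(x_i),\theta\delta\}}\qquad\text{for visited }i,
\end{align*}
and $\dot\Z_i=0$ for the other indices.
\end{definition}

For the analysis, fix a comparison point $\cc=(c,\cc')\in[0,1]^r$ and let
\[
\Psi(\x,c)=\sum_{i=1}^{w-1}\Big[\Big(1-\frac iw\Big)(x_i-c)_++\frac iw(c-x_i)_+\Big].
\]
Set $\Phi=\Psi$ if $r=1$. If $r\ge2$, set
\begin{align*}
\Phi(\Z,\cc)&=\Psi(\x,c)+\frac1K\sum_{i=1}^{w-1}\tau_i\,\Phi(\Z_i,\cc'),\\
\tau_i&=\min\{\theta g_i(x_i),\,g_i(c)\}.
\end{align*}
Generalized derivatives are taken with respect to the markers. In Lemmas~\ref{l:bounds}--\ref{l:key}, all markers lie in $[0,1]$.

\begin{lemma}\label{l:bounds}
We have $0\le\Phi\le w$ and $\Phi^\circ(\Z,\cc;v)\le w\|v\|_\infty$. Moreover, $\Phi$ is $w$-Lipschitz in $\cc\in[0,1]^r$ for the maximum norm.
\end{lemma}
\textbf{Proof.}
The function $\Psi$ satisfies all three bounds with $w-1$ in place of $w$. Since $\theta\le1/2$, each $\tau_i$ lies in $[0,1]$ and is $1$-Lipschitz in $\x$ and in $c$ for the maximum norm. By induction and (D2), $\tau_i\Phi(\Z_i,\cc')$ satisfies the bounds with $2w_i$. By \eqref{eq:sumw}, these terms contribute at most $2wL/K\le1$ in total.\hfill$\blacksquare$

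\begin{lemma}\label{l:contract}
If $a<b$ and $x_a<x_b$, then
\[
\Psi^\circ(\x,c;\be_{a,b})=\frac{b-a}{w}-\ind[x_a<c<x_b].
\]
\end{lemma}
\textbf{Proof.}
By (D3), marker $a$ contributes $\ind[x_a\ge c]-a/w$, and marker $b$ contributes $b/w-\ind[x_b>c]$. These expressions vanish for $a=0$ and $b=w$, respectively. Adding them gives the claim.\hfill$\blacksquare$

\begin{definition}\textbf{(Exposed point)}
The point $\cc$ is exposed for $(\Z,\q,\delta)$ if $\|\q-\cc\|_\infty\le(1-L\theta)\delta$ and no point of $\Z$ is within maximum-norm distance $L\theta\delta$ of the axis-parallel box spanned by $\q$ and $\cc$.
\end{definition}

The next lemma is the key estimate. A response raises $\Phi$ only slightly for any comparison point, and it gains a full unit for an exposed one.

\begin{lemma}\label{l:key}
For $0<\delta\le\sqrt N$,
\[
\Phi^\circ\big(\Z,\cc;\X(\Z,\q,\delta)\big)\le\frac{\Lambda_r}{w}-\ind[\cc\text{ is exposed}].
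\]
\end{lemma}
\textbf{Proof.}
We use induction on $r$. Let $I$ be the closed interval between $s$ and $c$, and put $\chi=\ind[x_a<c<x_{a+1}]$. If $r=1$ and $c$ is exposed, then $I$ contains no marker. Hence $\chi=1$, and Lemma~\ref{l:contract} proves the case $r=1$.

Let $r\ge2$ and $\Lambda=\Lambda_{r-1}$. For visited $i$, put
\[
\chi_i=\ind[x_{i^-}<c<x_{i^+}],\qquad
\omega_i=\frac{\tau_i}{\theta\max\{g_i(x_i),\theta\delta\}},
\]
and let $\xi_i$ indicate that $\cc'$ is exposed for $(\Z_i,\q',\delta)$. By \eqref{eq:margin}, $0\le\omega_i\le\chi_i$. By (D2), $\Phi^\circ$ is at most the sum of three contributions.

First, by (D1) and Lemma~\ref{l:contract}, the change of $\Psi$ contributes at most
\[
\frac1w-\chi+\sum_{i\text{ visited}}\Big(\frac\Lambda w-\frac{\Lambda\chi_i}{w_i}\Big).
\]
Second, the visited indices have sizes $w,w/2,\dots,2$, so $\|\dot\x\|_\infty\le1+\Lambda$. By Lemma~\ref{l:bounds}, the changes of the weights $\tau_i$ contribute at most
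\[
\frac{(1+\Lambda)wL}{K}\le\frac{1+\Lambda}{w}.
\]
Third, by induction, the motion of the formations $\Z_i$ contributes at most
\[
\sum_{i\text{ visited}}\omega_i\Big(\frac\Lambda{w_i}-\xi_i\Big).
\]
At most $L$ indices are visited, and $2+(L+1)\Lambda\le\Lambda_r$. Therefore,
\begin{equation}\label{eq:three}
\Phi^\circ\le\frac{\Lambda_r}{w}-\chi-\sum_{i\text{ visited}}\omega_i\xi_i .
\end{equation}

Now suppose that $\cc$ is exposed. It remains to show that $\chi=1$, or that $\omega_i=\xi_i=1$ for some visited $i$. Let $i_1,i_2,\dots$ be the visited indices in order, and consider the condition
\begin{equation}\label{eq:first}
\operatorname{dist}(x_{i_j},I)\le(L-j)\theta\delta .
\end{equation}
If it never holds, then no visited marker lies in $I$, and $\chi=1$.

Otherwise, take the first $j$ for which \eqref{eq:first} holds, and put $i=i_j$. Since $x_i$ is within $L\theta\delta$ of $I$, exposure of $\cc$ gives $\xi_i=1$. The marker of each ancestor of $i$ is farther than $(L-j+1)\theta\delta$ from $I$. By the search rule, it lies to the left of $I$ if its index is below $i$, and to the right otherwise. As $\theta\delta\le1$, we obtain
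\[
g_i(c)\ge\theta\delta,\qquad g_i(x_i)\ge\theta\delta .
\]
Also, $|x_i-c|\le|s-c|+(L-1)\theta\delta\le(1-\theta)\delta$. Since $g_i$ is $1$-Lipschitz,
\[
\theta g_i(x_i)\le\theta g_i(c)+(1-\theta)\theta\delta\le g_i(c).
\]
Thus $\tau_i=\theta g_i(x_i)$ and $\omega_i=1$, and \eqref{eq:three} completes the proof.\hfill$\blacksquare$

\subsection{Known Environment}
We use one agent for each point of a formation of dimension $N$ and size $m$. For fixed $N$, their number satisfies
\begin{equation}\label{eq:n}
n\le mL^{N-1}=O\Big(\frac k\varepsilon\log^{2N-2}\frac{2k}{\varepsilon}\Big).
\end{equation}
The agents are labelled by the sequences $\iota=(i_1,\dots,i_N)$ with $1\le i_1<m$ and $1\le i_{r+1}<w_{i_r}$. The markers correspond to the prefixes of these sequences.

The formation $\Z=\Z(\PP)$ is read from the current positions. The marker of $(i_1,\dots,i_r)$ is the mean $r$-th coordinate of the agents whose labels have this prefix. Let $\bar\p_\iota$ be the resulting formation point with label $\iota$, and let $\bar\PP=(\bar\p_\iota)$. Define
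\[
\Y(\Z,\q)=\delta^2\,\X(\Z,\q,\delta),\qquad\delta=d(\q,\bar\PP),
\]
with $\Y=0$ when $\delta=0$. Let $\Y_\iota\in\mathbb R^N$ collect the entries of $\Y$ for the $N$ prefixes of $\iota$. The control law is
\begin{equation}\label{eq:law}
\mathbf u_\iota=\bar\p_\iota-\p_\iota+\int_\Q\Y_\iota(\Z,\q)\,\phi_t(\q)\,\dd\q .
\end{equation}
Since densities have integral one, this law is memoryless and density-linear. Averaging over the agents with a common prefix gives
\begin{equation}\label{eq:closed}
\dot\Z=\int_\Q\Y\phi_t\,\dd\q,\qquad
\frac{\dd}{\dd t}(\p_\iota-\bar\p_\iota)=-(\p_\iota-\bar\p_\iota).
\end{equation}

\begin{remark}
For $N=1$ and ordered agents, the input of an agent is the coverage cost of the gap on its right minus that of the gap on its left. An agent therefore leaves a dense area whenever the cost on its other side is larger.
\end{remark}

\begin{lemma}\label{l:exist}
For markers in $[-1,2]$, the map $\Z\mapsto\Y(\Z,\cdot)$ is continuous into $L^1(\Q)$, and
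\begin{equation}\label{eq:kernel}
\|\Y\|_\infty\le A\delta^{3-N},\qquad A=\Lambda_N(K/\theta^2)^{N-1}.
\end{equation}
For every time-varying density and every $\PP(0)\in\Q^n$, the closed loop has a Carath\'eodory solution on $[0,\infty)$. Along every solution, the markers remain in $[0,1]$.
\end{lemma}
\textbf{Proof.}
Each recursion step in Definition~\ref{def:response} multiplies speeds by at most $K/(\theta^2\delta)$, which exceeds one. This gives \eqref{eq:kernel}. The functions $\delta^{3-N}$ are bounded if $N\le3$, and are at most $\sum_\iota\|\q-\bar\p_\iota\|^{3-N}$ otherwise. They are thus uniformly integrable. If no coordinate of $\q$ equals a marker of $\Z$, then all searches are locally constant and $\Y(\cdot,\q)$ is continuous at $\Z$. Vitali's theorem gives continuity in $L^1$, and local existence follows.

A contraction moves a marker only toward the corresponding coordinate of $\q$, for almost every $\q$. Hence a marker above $1$ cannot increase, and a marker below $0$ cannot decrease. The markers stay in $[0,1]$, the positions stay bounded by \eqref{eq:closed}, and solutions extend to all times.\hfill$\blacksquare$

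The following theorem compares the team with any $k$ agents, which may themselves move and know the future.

\begin{theorem}\textbf{(Known environment)}\label{th:known}
Let $k\ge1$ and $\varepsilon\in(0,1]$, and apply \eqref{eq:law} with the number of agents in \eqref{eq:n}. Let $\phi_t$ be any time-varying density and $\PP(0)\in\Q^n$. Let $\CC(t)\in\Q^k$ be absolutely continuous, and let $\ell(T)$ be the total distance travelled by its $k$ points up to time $T$. Then every solution satisfies
\begin{align}
\int_0^TH_{\phi_t}(\PP(t))\,\dd t\le{}&(1+\varepsilon)\int_0^TH_{\phi_t}(\CC(t))\,\dd t\notag\\
&+2m\big(k+\ell(T)\big)+3N.\label{eq:main}
\end{align}
In particular, for a fixed density, \eqref{eq:goal} holds, and every equilibrium $\PP\in\Q^n$ satisfies $H_\phi(\PP)\le(1+\varepsilon)H_k^*(\phi)$.
\end{theorem}
\textbf{Proof.}
Take the Lyapunov-like function
\[
V(t)=\sum_{j=1}^k\Phi\big(\Z(t),\cc_j(t)\big).
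\]
By Lemma~\ref{l:bounds}, it is absolutely continuous on bounded intervals and lies in $[0,km]$.

Fix $\q$ with $\delta=d(\q,\bar\PP)>0$, and suppose that $\|\q-\cc_j\|<(1-\beta)\delta$. Any point within maximum-norm distance $L\theta\delta$ of the box spanned by $\q$ and $\cc_j$ has distance less than $(1-\beta)\delta+\sqrt NL\theta\delta=\delta$ from $\q$. It is therefore not a formation point. Since also $L\theta\le\beta$, the point $\cc_j$ is exposed.

Consequently, either some $\cc_j$ is exposed or $\delta\le d(\q,\CC)/(1-\beta)$. In both cases, Lemma~\ref{l:key} and $k\Lambda_N/m\le\beta$ give
\[
\sum_{j=1}^k\Phi^\circ(\Z,\cc_j;\Y)\le-(1-\beta)\delta^2+\frac{d(\q,\CC)^2}{(1-\beta)^2}.
\]
We integrate against $\phi_t$ and use \eqref{eq:closed}, (D1), (D4) and Lemma~\ref{l:bounds}. For almost every $t$,
\begin{equation}\label{eq:Vdot}
\dot V\le-(1-\beta)H_{\phi_t}(\bar\PP)+\frac{H_{\phi_t}(\CC)}{(1-\beta)^2}+m\dot\ell .
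\end{equation}
Now integrate in time and divide by $1-\beta$. Since $(1-\beta)^{-3}\le1+\varepsilon$ and $(1-\beta)^{-1}\le2$, this proves \eqref{eq:main} for $\bar\PP$ without the term $3N$. Finally, \eqref{eq:closed} gives $\|\p_\iota-\bar\p_\iota\|\le\sqrt Ne^{-t}$, so
\[
H_{\phi_t}(\PP)\le H_{\phi_t}(\bar\PP)+3Ne^{-t}.
\]
This proves \eqref{eq:main}. The remaining claims follow by taking a constant optimal $\CC$, dividing by $T$ and letting $T\to\infty$.\hfill$\blacksquare$

The team can also recognize a near-optimal configuration without knowing the optimum.

\begin{corollary}\textbf{(Stopping rule)}\label{c:stop}
For a fixed density, let $S(t)=\int_0^tH_\phi(\PP(t'))\dd t'-2mk-3N$. There is a first time $T>0$ with $T\,H_\phi(\PP(T))\le(1+\varepsilon)S(T)$. At this time,
\[
H_\phi(\PP(T))\le(1+\varepsilon)^2H_k^*(\phi).
\]
\end{corollary}
\textbf{Proof.}
By Theorem~\ref{th:known}, $S(t)\le(1+\varepsilon)H_k^*(\phi)t$, which gives the bound. The stopping condition is closed and fails at $t=0$. Since $\dot S\ge H_n^*(\phi)>0$, the function $S$ becomes positive. If the condition never held, then $\dot S>(1+\varepsilon)S/t$ would make $S$ grow at least as a positive multiple of $t^{1+\varepsilon}$. This contradicts the linear upper bound.\hfill$\blacksquare$

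After time $T$, the agents may stop or switch to the Voronoi-based law, which does not increase the cost.

\subsection{Unknown Environment}
We now let the fixed density $\phi$ be unknown, and consider two sources of information.

\begin{assumption}\textbf{(Individual estimates)}\label{a:est}
Agent $\iota$ replaces $\phi_t$ in \eqref{eq:law} by its own estimate $\hat\phi_{\iota,t}\ge0$. The estimates are jointly measurable and uniformly bounded, and
$E(t)=\max_\iota\sup_\Q|\hat\phi_{\iota,t}-\phi|\to0$.
\end{assumption}
Estimates of this kind are the goal of the adaptation laws in \cite{schwager09,faghihi}, under a path richness condition. The second option needs no model of the density.

\begin{assumption}\textbf{(Observed events)}\label{a:event}
The team observes event locations $\q_1,\q_2,\ldots\in\Q$. The cube is divided into cells of side $\sigma$, with $1/\sigma$ an integer. After event $j$, the team runs \eqref{eq:law} for a time $h$, using the uniform density on a cell containing $\q_j$, and reaches $\PP_j$. Here $h=\sigma$ if $N\le3$, and $h=\sigma^{N+1}$ otherwise.
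\end{assumption}

\begin{theorem}\textbf{(Unknown environment)}\label{th:unknown}
Let the team start at any $\PP_0\in\Q^n$. Under Assumption~\ref{a:est}, every solution satisfies \eqref{eq:goal}. Under Assumption~\ref{a:event}, every sequence of events and every $\CC\in\Q^k$ satisfy
\begin{align}
\frac1J\sum_{j=1}^Jd(\q_j,\PP_{j-1})^2\le{}&\frac{1+\varepsilon}{J}\sum_{j=1}^Jd(\q_j,\CC)^2\notag\\
&+B\sigma+\frac{2mk+3N}{Jh}\label{eq:event}
\end{align}
for all $J\ge1$, where $B$ depends only on $N$, $k$ and $\varepsilon$.
\end{theorem}
\textbf{Proof.}
By Lemma~\ref{l:exist}, $\int_\Q\|\Y\|_\infty\dd\q$ is at most a constant $\Gamma$ for markers in $[0,1]$.

Under Assumption~\ref{a:est}, the markers remain in $[0,1]$, because the estimates are nonnegative. Each input differs from \eqref{eq:law} by at most $\Gamma E(t)$ in the maximum norm, and the same bound holds for $\dot\Z$. By (D1) and Lemma~\ref{l:bounds}, \eqref{eq:Vdot} holds with the extra term $km\Gamma E(t)$. The second equation in \eqref{eq:closed} acquires a forcing term of size at most $2\Gamma E(t)$, so $\p_\iota-\bar\p_\iota\to0$. Time averaging gives \eqref{eq:goal}.

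Under Assumption~\ref{a:event}, the inputs have maximum norm at most $1+\Gamma\sigma^{-N}$. If $N\le3$, \eqref{eq:kernel} gives the bound $1+AN$. Hence each agent moves by $O(\sigma)$ during a step, within $[-1,2]^N$. During step $j$, the costs of $\PP(t)$ and $\CC$ for the cell density are therefore $d(\q_j,\PP_{j-1})^2+O(\sigma)$ and $d(\q_j,\CC)^2+O(\sigma)$. Applying \eqref{eq:main} with $T=Jh$ and dividing by $T$ proves \eqref{eq:event}.\hfill$\blacksquare$

\begin{remark}
Suppose that the events are independent with density $\phi$, and that $\PP_{j-1}$ is a measurable function of the earlier events. Then the expectation of the left side of \eqref{eq:event} is the expected average coverage cost. For $N\le3$ and $J=\sigma^{-2}$, it is at most $(1+\varepsilon)H_k^*(\phi)+O(J^{-1/2})$. Only the latest event has to be stored.
\end{remark}

\section{Comparison with Existing Methods}\label{s5}
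This section constructs scenarios with separated information areas in which the standard designs fail for every team size. In the same scenarios, \eqref{eq:law} with $k=3$ and $\varepsilon=1$ has long-run average cost at most $2H_3^*(\phi)$, using a number of agents that depends only on $N$.

\subsection{Distance-based cost functions}
Following \cite{schwager11}, consider alternative costs of the form
\begin{gather*}
\hat H_\phi(\PP)=\int_\Q F[\q,\PP]\,\phi(\q)\,\dd\q,\\
F[\q,\PP]=F\big(\|\q-\p_1\|,\dots,\|\q-\p_n\|\big).
\end{gather*}

\begin{definition}\textbf{(Mixing function)}\label{def:mix}
A mixing function is a continuous map $F:[0,\infty)^n\to[0,\infty)$ that is nondecreasing in each argument, and whose zero set is either $\{\mathbf d:\min_id_i=0\}$ or $\{\mathbf 0\}$.
\end{definition}

The first type includes the Voronoi cost, products of distances, and power means with nonpositive exponent. The second includes the ranking cost for every fixed $\lambda>0$, extended continuously across ties. It also includes the free energy of deterministic annealing at a fixed temperature, up to an additive constant. No symmetry, smoothness or homogeneity is assumed.

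\begin{theorem}\textbf{(Distance-based costs)}\label{th:cost}
For every $n\ge1$, every mixing function $F$ and every $M>0$, there are a density $\phi$ and a nonempty open set $U\subset\Q^n$ such that
\begin{gather}
\min_{\overline U}\hat H_\phi<\min_{\partial U}\hat H_\phi,\label{eq:trap}\\
\min_{\overline U}H_\phi>M\,H_3^*(\phi).\label{eq:bad}
\end{gather}
The density is supported on at most $n+1$ disjoint balls with collinear centers, and it is constant on each.
\end{theorem}

Thus $U$ contains a local minimizer of $\hat H_\phi$. Moreover, no descent trajectory leaves $U$ if it starts in the nonempty open subset where $\hat H_\phi<\min_{\partial U}\hat H_\phi$.

\textbf{Proof.}
It suffices to use point masses of arbitrary total mass. Indeed, both inequalities are invariant under normalization. They also persist when the masses are spread over small balls, since all costs then converge uniformly. Place the origin at the center of $\Q$, and let $\be$ be a coordinate unit vector.

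Suppose first that $F$ vanishes only at $\mathbf 0$. Put mass $\mu$ at the origin and mass $1$ at $\be/4$. Let $U$ consist of the configurations with all $\|\p_i\|<1/8$. The function $F[\mathbf 0,\cdot]$ vanishes when all agents are at the origin, and it has a positive minimum on $\partial U$. Hence \eqref{eq:trap} holds for large $\mu$. Since $H\ge1/64$ on $\overline U$ and $H_3^*=0$, \eqref{eq:bad} holds too.

Now suppose that $F$ vanishes exactly when some argument does. Let $F_j(s,t)$ be its value when the first $j$ arguments equal $s$ and the others equal $t$. Call $j\in\{1,\dots,n\}$ \emph{flat} if
\begin{equation}\label{eq:flat}
\liminf_{s\downarrow0}\frac{F_j(s,t)}{s^2}=0\quad\text{for some }t>0 .
\end{equation}
Let $j$ be the least flat index, or $j=n$ if there is none. The idea is that a tight group of $j$ agents cannot attract help from outside, while a much smaller area can hold $j-1$ of them.

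If $j<n$, choose $D\in(0,1]$ such that \eqref{eq:flat} holds with $t=D$. This is possible by monotonicity. If $j=n$, take $D=1$. Fix $r=D/(8n)$ and $0<\eta<1/(20n^3M)$. We use two further scales, $s\le r/3$ and $\rho\le s/(8n)$, and the following sites $\ba_i$, radii $r_i$ and masses $\mu_i$:
\[
\begin{array}{c|ccc}
 &\ba_i&r_i&\mu_i\\\hline
i<j&-2i\rho\,\be&\rho&\eta/\rho^2\\
i=j&s\,\be&s/2&\mu\\
i>j&3(i-j)r\,\be&r&\eta
\end{array}
\]
Put an additional mass $s^{-2}$ at $\bb=2s\,\be$. Let $U=\{\PP:\|\p_i-\ba_i\|<r_i\text{ for all }i\}$. Then
\begin{equation}\label{eq:atoms}
\hat H(\PP)=s^{-2}F[\bb,\PP]+\sum_{i=1}^n\mu_iF[\ba_i,\PP].
\end{equation}
Evaluating at $\PP=(\ba_1,\dots,\ba_n)$ gives
\[
\min_{\overline U}\hat H\le G:=s^{-2}F_j(3s,D).
\]
We choose $s$, $\mu$ and $\rho$, in this order, so that no minimizer lies on a face $\|\p_i-\ba_i\|=r_i$ of $\overline U$.

On a face with $i>j$, every agent is at distance at least $r$ from $\ba_i$, so $\hat H\ge\eta F(r,\dots,r)>0$. By \eqref{eq:flat}, we can choose $s$ so that $G$ is smaller than this number. If $j=n$, there are no such faces, and we take $s=r/3$.

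On the face $i=j$, we have $\hat H\ge\mu F(s/2,\dots,s/2)$. This exceeds $G$ for large $\mu$.

On a face with $i<j$, the first $j-1$ agents are at distance at least $\rho$ from $\ba_i$, and the others are at distance at least $s/2$. The $i$-th term of the sum in \eqref{eq:atoms} is thus at least $\eta F_{j-1}(\rho,s/2)/\rho^2$. Since $j-1$ is not flat, this exceeds a constant $\gamma>0$ for all small $\rho$. Now move the first $j-1$ agents onto their sites. All terms with index below $j$ become zero. The remaining terms form a uniformly continuous function that does not depend on $\rho$, and no agent has moved farther than $\rho$. For small $\rho$, these terms change by less than $\gamma$. The move therefore lowers $\hat H$, and the face contains no minimizer. This proves \eqref{eq:trap}.

On $\overline U$, every agent is at distance at least $s/2$ from $\bb$, so $H\ge1/4$. Three agents at $\bb$, $\ba_j$ and the origin have cost at most
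\[
n\frac{\eta}{\rho^2}(2n\rho)^2+n\eta\le5n^3\eta<\frac1{4M}.
\]
This proves \eqref{eq:bad}.\hfill$\blacksquare$

\subsection{Annealed weights}
Theorem~\ref{th:cost} concerns a fixed cost. We next allow the gain and the weights in \eqref{eq:weighted} to depend arbitrarily on time, on the state and on the past. We require only that, along the trajectory, $\kappa\ge0$ is locally integrable and the weights are measurable with
\begin{equation}\label{eq:class}
0\le h_i\le1,\qquad h_i\ge\alpha\ \text{ if }\ \|\q-\p_i\|=d(\q,\PP).
\end{equation}
The law of \cite{faghihi} satisfies \eqref{eq:class} with $\alpha=1$ for every schedule $\lambda(t)$. The softmax weights of deterministic annealing satisfy it with $\alpha=1/n$.

\begin{theorem}\textbf{(Annealed weights)}\label{th:anneal}
For every $n\ge1$, $\alpha\in(0,1]$ and $M>0$, there are a density $\phi$ and a nonempty open set of initial configurations from which every solution of every law satisfying \eqref{eq:weighted} and \eqref{eq:class} obeys
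\[
H_\phi(\PP(t))>M\,H_2^*(\phi)\qquad\text{for all }t\ge0 .
\]
\end{theorem}
\textbf{Proof.}
The class of laws is invariant under translations and under rescaling of space and of the density, so we may work in $\mathbb R^N$ without normalization. Let $x$ denote the first coordinate. Take uniform balls of radius $0.1$ centered on the first axis. Ball $i\le n$ is at $x=10i$, and ball $n+1$ is at a distant point $x=\Delta$. Their masses are
\[
\mu_{n+1}=\frac1\Delta,\qquad
\mu_i=\frac{4n}{\alpha}\Big(1+10n\sum_{i<j\le n}\mu_j\Big).
\]
The cylinder of radius $0.1$ around the axis, with $0\le x\le\Delta+1$, is convex and contains the balls. It is invariant, because \eqref{eq:weighted} cannot increase the distance of an agent from it. Start all agents in its interior, with $x<11$.

Let $V_i$ be the mean of $d(\q,\PP)^2$ over ball $i$, and consider the open condition
\[
(\mathcal I_i)\quad\text{at least $i$ agents have $x<10i+1$, or }V_i<4 .
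\]
If $V_i<4$, some agent has $|x-10i|<3$. By induction, $\mathcal I_1,\dots,\mathcal I_i$ therefore imply that at least $i$ agents have $x<10i+3$.

We show by induction on $i\le n$ that $\mathcal I_i$ holds forever. Suppose that it first fails at $t_0>0$. At that time, exactly $i-1$ agents have $x<10i+1$, and these have $x<10i-7$. No agent has $x=10i+1$, since this would give $V_i<4$. Thus, on a short interval before $t_0$, there are $i-1$ agents with $x<10i-7$, all others have $x>10i+1$, and $V_i<4$.

At a time in this interval, partition ball $i$ into sets $A_l$ according to the nearest agent. Let $s_l$ be the fraction of its volume in $A_l$. For $\q\in A_l$, we have $\|\p_l-\q\|\le2.2$, so agent $l$ has $x>10i+1$. For $\q'$ in any of the first $i$ balls, it follows that
\[
\langle\p_l-\q,\ \p_l-\q'\rangle\ge0.9^2-0.2^2>3/4 .
\]
The absolute value of this inner product is at most $30n$ for $\q'$ in balls $i+1,\dots,n$, and at most $3\Delta$ for $\q'$ in the last ball.

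Freezing the partition gives an upper bound on $V_i$ that is exact at the current time. Hence, for almost every time, $\dot V_i$ is the mean over ball $i$ of $2\langle\p_l-\q,\dot\p_l\rangle$, where $\q\in A_l$. Using \eqref{eq:weighted}, \eqref{eq:class} and $\sum_ls_l^2\ge1/n$, we obtain
\[
\dot V_i\le2\kappa\Big[-\frac34\alpha\mu_i\sum_ls_l^2+30n\!\sum_{i<j\le n}\!\mu_j+3\Big]\le0 .
\]
Then $V_i(t_0)<4$, a contradiction.

Consequently, all agents keep $x<10n+3$, and $H\ge(\Delta-10n-4)^2/\Delta$ at all times. The masses $\mu_1,\dots,\mu_n$ do not depend on $\Delta$. Two agents at the centers of the first and last balls thus have a cost that stays bounded as $\Delta\to\infty$. A large $\Delta$ completes the proof.\hfill$\blacksquare$

\subsection{Discussion}
\subsubsection{Complexity analysis}
For each quadrature point, \eqref{eq:law} requires the distances to the $n$ formation points and $O(L^N)$ search steps. For fixed $N$, this is $O(n)$ work per point. The margins $g_i(x_i)$ are computed once per configuration. As in \cite{faghihi}, no Voronoi diagram is constructed.

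\subsubsection{Input range and convergence rate}
For a fixed density, the average cost up to time $T$ exceeds $(1+\varepsilon)H_k^*(\phi)$ by at most $(2mk+3N)/T$. This bound does not depend on the sizes, masses or separations of the information areas. For $N\le3$, the inputs have maximum norm at most $1+AN$, which is polynomial in $k/\varepsilon$ and independent of the density. Dividing the law by this number gives inputs bounded by one and multiplies the additive term by the same number.

\subsubsection{Limitations and future works}
The guarantee compares $n$ agents with a smaller team of $k$ agents. Its constants are large, and no simulations are reported. We have not shown that trajectories of \eqref{eq:law} converge; a near-optimal resting configuration is obtained through Corollary~\ref{c:stop}, which needs a clock and one integrator. The agents are labelled, share a coordinate frame and use all positions. Collisions are not excluded, and with a known density an agent may leave $\Q$ by at most $e^{-t}$ in each coordinate. For a known fixed density, offline algorithms such as \cite{kanungo} need no spare agents, so the contribution concerns feedback and not computational complexity.

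Theorem~\ref{th:cost} does not cover costs with other zero sets, or costs that depend on the distances between agents. It also remains open whether the logarithms in \eqref{eq:n} can be removed, and whether local communication suffices when $N\ge2$.

\section{Conclusion}\label{s6}
With a nearly linear number of agents in fixed dimension, a memoryless density-linear law comes within a factor $1+\varepsilon$ of the best $k$ agents in long-run average cost, for every bounded density and every initial configuration. In contrast, no team size gives a bounded ratio for descent on a mixing function of the distances, or for the ranking-based law with any schedule. The proposed law leaves both classes by letting each point pull on the markers that bracket it, in proportion to the cost that the point incurs.

\end{document}
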